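# Replacing Analyticity by a Second Identity in an Order-Statistic Characterization of the Exponential Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksić, Džamić, Milošević and Obradović (2026) characterized the exponential distribution by an identity that represents $X_{(k;n)}$ as $X_{(k-j;n)}$ plus $j$ weighted independent copies of $X$. They assumed an analytic density, positive at the origin, and $1\le j<k<(n+j)/2$. We prove that a non-negative random variable, not almost surely zero, is exponential as soon as this identity holds for two values of any one of the parameters $j,k,n$, the other two being fixed. The only exception is that of two values of $n$ with $k=1$. We need no smoothness, continuity or moment condition, and only $1\le j\le k\le n$. We also show that the Sukhatme–Rényi representation for any two ranks in one sample characterizes the exponential distribution in the same class.

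## 1 Introduction

Many characterizations of the exponential distribution are converses of the Sukhatme–Rényi representation
$$X_{(k;n)}\overset d=\sum_{i=n-k+1}^n\frac{X_i}{i},\qquad 1\le k\le n.\tag{1}$$

Some of these converses assume several identities. Ahsanullah and Rahman (1972) assumed (1) for all $k$. Huang (1974) reduced this to two consecutive values of $k$ and showed that one value is not enough in general. We quote both results from Aleksić et al. (2026); see also Kamps (1990). For $k=1$, two sample sizes $n,n'$ suffice if $\log n/\log n'$ is irrational (Sethuraman, 1965). This arithmetic condition cannot be dropped, because of the periodic exponential distributions (see Alsmeyer and Rösler, 2008).

Other converses assume a single identity and an analytic density. This approach is due to Arnold and Villaseñor (2013), and was developed by Yanev and Chakraborty (2016) and Milošević and Obradović (2016). Most recently, Aleksić et al. (2026) applied it to
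$$I(j,k,n):\qquad X_{(k-j;n)}+\sum_{i=1}^j\frac{X_{0i}}{n-k+i}\overset d=X_{(k;n)},\tag{2}$$
where $X_1,\dots,X_n,X_{01},\dots,X_{0j}$ are independent with distribution function $F$. They proved that $F$ is exponential if its density $f$ is analytic, $f(0)>0$ and $1\le j<k<(n+j)/2$. We allow all $1\le j\le k\le n$ and put $X_{(0;n)}=0$, so that (1) is $I(k,k,n)$. Exponential distributions satisfy all these identities.

The parameter $j$ provides several decompositions of the same order statistic. Can a second decomposition do the work of analyticity? The following theorem shows that it can.

**Theorem 1.** *Let $F$ be a distribution function on $[0,\infty)$ with $F(0)<1$. Suppose that $F$ satisfies $I(j,k,n)$ and $I(j',k',n')$, where $k\ge2$ and*
$$k'\le k,\qquad k'-j'\le k-j,\qquad n'-k'>n-k,\qquad n'-k'+j'\ge n-k+j.\tag{3}$$
*Then $F\sim\mathcal E(\lambda)$ for some $\lambda>0$.*

**Corollary 1.** *A distribution function $F$ on $[0,\infty)$ with $F(0)<1$ is exponential if it satisfies any one of the following:*

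1. *(2) for two values of $j$, with $k$ and $n$ fixed;*
2. *(2) for two values of $k$, with $j$ and $n$ fixed;*
3. *(2) for two values of $n$, with $j$ and $k\ge2$ fixed;*
4. *(1) for two values of $k$, with $n$ fixed.*

Part 4 removes the word "consecutive" from Huang's theorem. Part 3 with $j=k$ shows that Sethuraman's arithmetic condition is needed only for the minimum. When $k<n$, one identity alone is never enough (Remark 1).

The proof has two halves. At infinity, an identity with $k<n$ allows oscillations of period $\log(n-k+1)$ in $\log x$. The main difficulty is to exclude them when the two periods are commensurable. For this we use a blow-up and improvement-of-flatness argument of the kind familiar in elliptic regularity theory (cf. Simon, 1997). At the origin, we show that the two identities force incompatible rates of approach to an exponential distribution. The comparison with exponential distributions is related to the method of Kakosyan, Klebanov and Melamed (1984).

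Section 2 contains the proof, and Section 3 an application to goodness-of-fit testing.

## 2 Proof of Theorem 1

Subsection 2.1 collects notation and known facts, Subsection 2.2 contains the new lemmas, and Subsection 2.3 completes the argument. Throughout, $F$ satisfies the hypotheses of Theorem 1, and
$$G=1-F,\quad R=-\log G,\quad a=k-j,\quad b=n-k+1,\quad \beta=n-a,\quad C=\binom nb .$$
A prime always marks the corresponding object for the second identity, never a derivative. Thus (3) says that $k'\le k$, $a'\le a$, $b'>b$ and $\beta'\ge\beta$.

### 2.1 Preliminaries

Let $B_{i,n}(p)$ be the probability of at least $i$ successes in $n$ trials with success probability $p$. For a possibly defective distribution function $H$ on $[0,\infty)$, put
$$\Sigma H=B_{a,n}(H)*H(b\,\cdot)*H((b+1)\,\cdot)*\dots*H(\beta\,\cdot),$$
where $*$ is Stieltjes convolution and the first factor is omitted if $a=0$. Then (2) reads $B_{k,n}(F)=\Sigma F$. Convolution is monotone in each factor, $\Sigma H(x)$ depends only on $H$ on $[0,\beta x]$, and
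$$y^{\alpha_1}*y^{\alpha_2}=\frac{\Gamma(\alpha_1+1)\Gamma(\alpha_2+1)}{\Gamma(\alpha_1+\alpha_2+1)}\,y^{\alpha_1+\alpha_2}.\tag{4}$$

Let $W$ be the left-hand side of (2) without the term $X_{01}/b$, and let $M(\theta)=\mathbb Ee^{\theta W}$. The event $X_{(k;n)}>x$ means that at least $b$ observations exceed $x$. Hence (2) gives
$$G(x)^b\le \mathbb E\,G(b(x-W))\le C\,G(x)^b,\tag{5}$$
and the middle term is $(C+o(1))G(x)^b$ as $x\to\infty$. For $k\ge2$ we also have
$$\mathbb P(W>y)\ge G((b+1)y)\ \text{ if }j\ge2,\qquad \mathbb P(W>y)\ge G(y)^{b+1}\ \text{ if }j=1.\tag{6}$$

**Lemma 1** (Widder, 1941, Ch. II, Th. 5b). *If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then the abscissa is a singular point of the transform.*

**Lemma 2** (Karamata; Bingham et al., 1987, Th. 1.7.1). *Let $U$ be a positive measure on $[0,\infty)$ and $r,A>0$. If $\int e^{-tx}U(dx)\sim At^{-r}$ as $t\downarrow0$, then $U[0,x]\sim Ax^r/\Gamma(r+1)$ as $x\to\infty$.*

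We also use Potter's bounds for regularly varying functions (Bingham et al., 1987, Th. 1.5.6), and the following elementary fact. If $b_1,b_2>1$ and $\log b_1/\log b_2$ is irrational, then the ratio of consecutive elements of $\{b_1^pb_2^q:p,q\in\mathbb N_0\}$ tends to 1.

### 2.2 Auxiliary results

Lemmas 3–6 concern the origin, and Lemmas 7–12 concern infinity. For a function $g(i,c)$ of two positive integers, write
$$\langle g\rangle=\frac1j\sum_{i=a+1}^k g(i,n-i+1).$$

**Lemma 3.** *If $g$ is non-increasing in $i$ and non-decreasing in $c$, then*
$$\langle g\rangle'-\langle g\rangle\ge\frac{g(k',b')-g(k,b)}{\max(j,j')}.$$
*In particular, $\langle g\rangle'>\langle g\rangle$ if $g$ is also strictly increasing in $c$.*

*Proof.* Let $U$ be uniform on $(0,1)$, and put $i=\lceil(1-U)a+Uk\rceil$ and $c=\lceil(1-U)\beta+U(b-1)\rceil$. Then $\langle g\rangle=\mathbb Eg(i,c)$. Define $i',c'$ with the same $U$. By (3), $i'\le i$ and $c'\ge c$. If $U>1-1/\max(j,j')$, the two pairs are $(k,b)$ and $(k',b')$. ∎

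For $\alpha,s>0$ define
$$\psi(\alpha)=\Big\langle(\alpha-1)\log c+\log\frac{\Gamma(\alpha)\Gamma(i\alpha+1-\alpha)}{\Gamma(i\alpha)}\Big\rangle,\qquad d(s)=\frac1s\Big\langle c^s-\binom{i+s-1}{s}\Big\rangle .$$
Extend them continuously by $\psi(0)=\langle\log(i/c)\rangle$ and $d(0)=\langle\log c-\sum_{l=1}^{i-1}1/l\rangle$. Up to a positive factor, $d(r+1)$ is the constant $C_1$ of Aleksić et al. (2026). Lemma 3 and the log-convexity of $\Gamma$ give
$$\psi(\alpha)\ne\psi'(\alpha)\quad(\alpha\ge0,\ \alpha\neq1),\qquad d(s)<d'(s)\quad(s\ge0).\tag{7}$$

**Lemma 4.** *We have $F(0)=0$, $F>0$ on $(0,\infty)$, and $F(2x)/F(x)$ is bounded.*

*Proof.* Suppose that $p=F(0)>0$. Put $\chi(i,c)=B_{i,m}(p)/B_{i-1,m}(p)$ with $m=i+c-1$. Evaluating the two identities at $0$ gives $\langle\log\chi\rangle=\log p=\langle\log\chi\rangle'$. But the beta integral for $B_{i,m}$ gives
$$\frac{\chi}{1-\chi}=\frac c{1-p}\int_0^p\Big(\frac up\Big)^{i-1}\Big(\frac{1-u}{1-p}\Big)^{c-1}du .$$
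This decreases in $i$ and strictly increases in $c$, which contradicts Lemma 3.

Next put $m_i(t)=t\int_0^\infty e^{-tx}F(x)^i\,dx$. This sequence is log-convex in $i$, and $m_1(t)=\mathbb Ee^{-tX}$. Since $p^i\le B_{i,n}(p)\le2^np^i$, taking Laplace transforms in the two identities shows that
$$g(i,c)=\log m_1(t/c)-\log\frac{m_i(t)}{m_{i-1}(t)}$$
has $\langle g\rangle$ and $\langle g\rangle'$ bounded in $t$. By Lemma 3, $m_1(t/b')/m_1(t/b)$ is bounded. Hence there is $N$ such that $m_1(At)\ge N^{-1}A^{-N}m_1(t)$ for all $A\ge1$ and $t>0$.

We conclude as in the de Haan–Stadtmüller theorem (Bingham et al., 1987, §2.10). We have
$$m_1(At)-e^{1-A}m_1(t)\le F(1/t)\le e\,m_1(t).$$
Fixing a large $A$ shows that $F(1/t)/m_1(t)$ is bounded away from $0$ and $\infty$. ∎

**Lemma 5.** *For every $\tau>0$, $F(\tau x)/F(x)\to\tau$ as $x\downarrow0$.*

*Proof.* Let $x_N\downarrow0$. By Lemma 4 and Helly's theorem, a subsequence of $F(x_N\,\cdot)/F(x_N)$ converges at continuity points to a right-continuous function $\Phi$. It is positive on $(0,\infty)$, and $\Phi(2y)/\Phi(y)$ is bounded. In the limit,
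$$\binom nk\Phi^k=\binom na\,\Phi^a*\Phi(b\,\cdot)*\dots*\Phi(\beta\,\cdot),\tag{8}$$
and the primed equation holds too. By (4), for $y^\alpha$ in place of $\Phi$ the ratio of the right-hand side to the left-hand side is $e^{j\psi(\alpha)}$.

If $\Phi(0)>0$ or $\Phi(\infty)<\infty$, evaluation at $0$ or $\infty$ gives $\psi(0)=\psi'(0)=0$, contrary to (7). So $\Phi(0)=0$ and $\Phi(\infty)=\infty$.

Put $\kappa=\inf_{y>0}\Phi(y-)/\Phi(y)>0$. Take left limits in (8), applying them to the factor $\Phi(b\,\cdot)$ on the right. This gives $\Phi(y-)^k\ge\kappa\Phi(y)^k$, so $\kappa^k\ge\kappa$. As $k\ge2$, we get $\kappa=1$, and $\Phi$ is continuous.

The support $Z$ of $d\Phi$ is unbounded and accumulates at $0$. If $a\ge1$ or $b=1$, then (8) gives $Z\supset Z+Z/\beta$. Otherwise $j\ge2$ and $b\ge2$, and (8) gives $Z\supset Z/b\cup Z/(b+1)$. In either case $Z=[0,\infty)$.

Fix $\tau>1$ and choose $x_N$ so that $F(\tau x_N)/F(x_N)$ tends to $m=\limsup_{x\downarrow0}F(\tau x)/F(x)$. Then $\Phi(\tau y)\le m\Phi(y)$ for all $y$, with equality at $y=1$. Both sides of this inequality solve (8). Subtracting the two equations at $y=1$ gives
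$$\int_{[0,1]}\big[m\Phi-\Phi(\tau\,\cdot)\big](b(1-y))\,\pi(dy)=0,$$
where $\pi$ is the convolution of the remaining factors for $\Phi(\tau\,\cdot)$. Since $k\ge2$, the measure $\pi$ has full support. Hence $\Phi(\tau y)=m\Phi(y)$ on $[0,1]$.

Write $m=\tau^\alpha$. The function $\Phi(y)y^{-\alpha}$ is periodic in $\log y$ on $(0,1]$, so it attains its maximum and minimum there at points of $(0,1/\beta']$. Evaluating (8) at these points gives $\psi(\alpha)\ge0$ and $\psi(\alpha)\le0$. Similarly $\psi'(\alpha)=0$, so $\alpha=1$ by (7). The lower limit is treated in the same way. ∎

Put $\varphi_s(y)=(y^s-1)/s$ for $s>0$, $\varphi_0(y)=\log y$, and
$$v_1(x)=\log\frac{R(x)}x,\qquad v_2(x)=\log\frac{F(2x)}{2F(x)}.$$
By Lemma 5, $v_1(x)=o(|\log x|)$ and $v_2(x)\to0$ as $x\downarrow0$.

**Lemma 6.** *Let $s\ge0$ and $\sigma=\pm1$ be such that $\sigma d(s)<0$ or $\sigma d'(s)<0$, and let $v$ be one of $\pm v_1,\pm v_2$. There is $\eta>0$ with the following property. Suppose that $0<x_0<\eta$ and $0<Ax_0^s<\eta$. If $v=\pm v_2$, suppose also that $Ax^s\ge\sqrt x$ on $(0,x_0]$. Then $u=v-\sigma A\varphi_s$ satisfies*
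$$\sup_{(0,\beta'x_0]}u=\max\Big\{\limsup_{x\downarrow0}u(x),\ \sup_{[x_0,\beta'x_0]}u\Big\}.$$

*Proof.* Write $\varphi=\sigma\varphi_s$. It suffices to find a small $\eta>0$ such that
$$\sup_{0<y\le\beta'}\,[v(xy)-\varepsilon\varphi(y)]\ge v(x)+\eta\varepsilon\tag{9}$$
for all $x,\varepsilon\in(0,\eta)$, with $\varepsilon\ge\sqrt x$ if $v=\pm v_2$. Indeed, with $\varepsilon=Ax^s$ this says that $\sup_{y\le\beta'}u(xy)\ge u(x)+\eta Ax^s$. So no maximizing sequence for $u$ can stay in a compact subset of $(0,x_0]$.

If there is no such $\eta$, then for some $x_N,\varepsilon_N\downarrow0$,
$$v(x_Ny)-v(x_N)\le\varepsilon_N(\varphi(y)+o(1))\quad\text{uniformly on }(0,\beta'].$$
Put $p_N=F(x_N)$. If $v=\pm v_1$, let $H_N$ be the exponential distribution function with $H_N(x_N)=p_N$. If $v=\pm v_2$, let $H_N(x)=p_NF(2x)/F(2x_N)$.

By Lemma 5 and Potter's bounds, $F(x_Ny)/p_N$ and $H_N(x_Ny)/p_N$ tend to $y$ uniformly on $(0,\beta']$ and are uniformly $O(\sqrt y)$. Label the pair $F,H_N$ as $H_N^+,H_N^-$ in the appropriate order. Using $1-e^{-z}\le z$, we obtain uniformly on $(0,\beta']$
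$$H_N^+(x_Ny)-H_N^-(x_Ny)\le\varepsilon_Np_N\,(y\varphi(y)+o(1)).$$

Suppose that $\sigma d(s)<0$; in the other case we use the primed identity. Pass from $\Sigma H_N^-$ to $\Sigma H_N^+$ one factor at a time. At each step the difference of one factor is integrated against the convolution of the others, which converges weakly after rescaling. Therefore
$$\limsup_{N\to\infty}\frac{\Sigma H_N^+(x_N)-\Sigma H_N^-(x_N)}{\binom nk p_N^k\,\varepsilon_N}\le\mathcal L\varphi .\tag{10}$$
Here $\mathcal L\varphi$ is the derivative of the right-hand side of (8) at the point 1, divided by $\binom nk$, taken at $\Phi(y)=y$ in the direction $y\varphi(y)$. By (4),
$$\mathcal L(y^s-1)=\frac{k!\,\Gamma(s+2)}{\Gamma(k+s+1)}\Big[\sum_{c=b}^\beta c^s+\binom{a+s}{s+1}-\binom{k+s}{s+1}\Big].$$
By Pascal's identity the bracket equals $js\,d(s)$. So $\mathcal L\varphi$ is a positive multiple of $\sigma d(s)$, also for $s=0$ by continuity, and is negative.

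If $v=\pm v_1$, the numerator in (10) vanishes, since both functions satisfy the identity and agree at $x_N$. If $v=\pm v_2$, then $B_{i,n}(p)=\binom nip^i(1+O(p))$ gives $\Sigma H_N(x_N)=B_{k,n}(p_N)(1+O(p_N))$. The quotient in (10) is then $O(p_N/\varepsilon_N)=o(1)$. Both cases contradict (10). ∎

We now turn to infinity. Put $\lambda=\liminf_{x\to\infty}R(x)/x$ and $K=\max(\log C,\log C')$. Since $W\ge0$, (5) gives, when $b\ge2$,
$$R(bx)-K\ge b\,(R(x)-K).\tag{11}$$
The primed version always holds, because $b'\ge2$. It implies $\lambda>0$. Inspecting the summands of $W$ shows that $M(\theta)<\infty$ for $\theta<(b+1)\lambda$.

**Lemma 7.** *We have $R(x)/x\to\lambda$ if $\lambda=\infty$, if $b=1$, or if $\log b/\log b'$ is irrational.*

*Proof.* The first case is trivial, so let $\lambda<\infty$. In the third case, (11) holds with any $b^p(b')^q$ in place of $b$. Hence $\lambda\ge(R(x)-K)/x$ for every $x>0$, which proves the claim.

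Let $b=1$. Then $k=n\ge2$ and $\mathbb P(X_{(n;n)}>x)-nG(x)=O(G(x)^2)$. So
$$\mathbb Ee^{\theta X}\,(M(\theta)-n)=\mathbb Ee^{\theta X_{(n;n)}}-n\,\mathbb Ee^{\theta X}$$
extends analytically to $\operatorname{Re}\theta<2\lambda$. The factor $M-n$ is analytic there and does not vanish at $0$. By Lemma 1, $\mathbb Ee^{\theta X}$ has a pole at $\lambda$, of some order $r\ge1$.

A pole determines the decay rate of the tail (cf. Nakagawa, 2007). Indeed, Lemma 2 gives $\int_{[0,x]}e^{\lambda y}dF(y)\sim Ax^r$ with $A>0$. So for each $\varepsilon>0$ the integral over $(x,(1+\varepsilon)x]$ eventually exceeds 1, and then $R(x)\le\lambda(1+\varepsilon)x$. ∎

For Lemmas 8–11 we make the following assumption, which Lemma 12 will show to be impossible.

**(H)** $k'\ge2$, $\lambda<\infty$, the integers $b$ and $b'$ have a common power $L\ge36$, and $R(x)/x$ does not converge as $x\to\infty$.

By (11) and its primed version, the limit
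$$P(x)=\lim_{N\to\infty}b^{-N}R(b^Nx)=\lim_{N\to\infty}(b')^{-N}R((b')^Nx)$$
exists and satisfies $R\le P+K$. It is finite because $\lambda<\infty$. The function $P$ is non-decreasing and vanishes for $x\le0$. Moreover $P(bx)=bP(x)$ and $P(b'x)=b'P(x)$. We write $\dot P$ for its derivative.

**Lemma 8.** *Under (H), $P$ is Lipschitz, it is not linear on $[0,\infty)$, and $P-R$ is bounded. Its Lipschitz constant $\mu$ satisfies $\lambda<\mu<(1+1/b')\lambda$. Moreover $M'((b'+1)\lambda)=\infty$.*

*Proof.* Put $\lambda_*=\inf_{x>0}P(x)/x$. The primed version of (5) gives $C'G(x+y)^{b'}\ge G(b'x)\,\mathbb P(W'>y)$ for $x,y>0$. Using (6) and rescaling, we find
$$b'\,(P(x+y)-P(x))\le\omega(y),$$
where $\omega(y)$ is $P((b'+1)y)$ if $j'\ge2$ and $(b'+1)P(y)$ if $j'=1$. By self-similarity, $\liminf_{y\downarrow0}\omega(y)/y=(b'+1)\lambda_*$. Since $P$ is monotone, it follows that $P$ is Lipschitz with $\mu\le(1+1/b')\lambda_*$.

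The convergence to $P$ is therefore locally uniform, so $D=P-R$ is $o(x)$. Thus $\lambda_*=\lambda$, the function $P$ is not linear, and $\mu>\lambda$. Also $P(y)=\lambda y$ along a sequence tending to infinity. With (6) and $R\le P+K$ this gives $\limsup_{y\to\infty} e^{(b'+1)\lambda y}\,\mathbb P(W'>y)>0$. Hence $M'((b'+1)\lambda)=\infty$.

Inequality (5) can be written as
$$e^{bD(x)}\le\mathbb E\exp\{bP(x)-bP(x-W)+D(b(x-W))\}\le Ce^{bD(x)}.\tag{12}$$
Since $b<b'$, we have $b\mu<(b+1)\lambda$. So $D^*(x)=\sup_{y\le x}D(y)$ satisfies $bD^*(x)\le D^*(bx)+\log M(b\mu)$, with $M(b\mu)$ finite. Iterating and using $D^*(x)=o(x)$ gives $D^*\le(b-1)^{-1}\log M(b\mu)$. Also $D\ge-K$, so $D$ is bounded.

Finally, let $P$ be differentiable at $x_0>0$, and put $x=L^Nx_0$ in the primed version of (12). As $N\to\infty$, $P(x)-P(x-w)\to\dot P(x_0)w$. By Fatou's lemma, $M'(b'\dot P(x_0))$ is bounded uniformly in $x_0$. Thus $M'(b'\mu)<\infty$, and so $b'\mu<(b'+1)\lambda$. ∎

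Let $\mathcal P$ be the set of non-decreasing $\mu$-Lipschitz functions on $\mathbb R$, with the topology of locally uniform convergence. Write $\ell_\nu(y)=\nu y$. For $N\ge0$ define
$$T_Np(x)=-b^{-N-1}\log\Big(C^{-1}\,\mathbb E\exp\{-b^{N+1}p(x-b^{-N}W)\}\Big).$$
This operator is monotone, and it commutes with translations and with the addition of constants. So it preserves $\mathcal P$ and does not increase uniform distances. Also $|T_Np-p|=O(b^{-N})$ uniformly on $\mathcal P$. Hence
$$p^{(N)}=\lim_{m\to\infty}T_NT_{N+1}\cdots T_mp$$
exists uniformly, with $p^{(N)}=T_Np^{(N+1)}$ and $|p^{(N)}-p|=O(b^{-N})$. Put $Tp=p^{(0)}$. By dominated convergence, all these maps are continuous on $\mathcal P$.

For $p\in\mathcal P$, the *$(N,p,x)$-tilt* is the law with density proportional to $\exp\{-b^{N+1}p(x-b^{-N}w)\}$ with respect to the law of $W$. This density is at most $e^{b\mu w}$. If $\widetilde W$ has this law, then
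$$T_Nq(x)-T_Np(x)=-b^{-N-1}\log\mathbb E\exp\{-b^{N+1}(q-p)(x-b^{-N}\widetilde W)\}.\tag{13}$$

Starting from $Z_0=x$, let $Z_{N+1}=Z_N-b^{-N}W_N$, where, given the past, $W_N$ has the $(N,p^{(N+1)},Z_N)$-tilt. Put $S_{p,x}=\sum_{N\ge0}b^{-N}W_N$. Applying Jensen's inequality repeatedly in (13), and then interchanging $p$ and $q$, we get for $p,q\in\mathcal P$
$$\mathbb E(q-p)(x-S_{q,x})\le Tq(x)-Tp(x)\le\mathbb E(q-p)(x-S_{p,x}).\tag{14}$$
The $W_N$ have uniformly bounded second moments, and hence so do the $S_{p,x}$. By Scheffé's lemma applied to $(W_0,\dots,W_N)$, the law of $S_{p,x}$ is weakly continuous in $p$.

For $p=\ell_\mu$ the $W_N$ are independent, with density $e^{b\mu w}/M(b\mu)$, and we write $S$ for $S_{p,x}$. Put $\gamma=\lambda-b(\mu-\lambda)$. By Lemma 8,
$$0<\gamma'<\gamma,\qquad \mathbb Ee^{\theta S}<\infty\ \ (\theta<\gamma),\qquad \mathbb Ee^{\theta S'}<\infty\ \ (\theta<\gamma'),\qquad \mathbb Ee^{\gamma'W_0'}=\infty.\tag{15}$$
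In particular, $S$ and $S'$ have different laws.

Let $\Omega\subset\mathcal P$ be the set of limit points of $P_x=P(x+\cdot)-P(x)$ as $x\to\infty$. It is compact. It is invariant under $p\mapsto p(z+\cdot)-p(z)$ for $z\in\mathbb R$, and under $p\mapsto r^{-1}p(r\,\cdot)$ for $r\in L^{\mathbb Z}$.

**Lemma 9.** *Under (H), $Tp=T'p$ for all $p\in\Omega$. The set $\Omega$ contains $\ell_\mu$ and at least one other linear function, but only finitely many linear functions.*

*Proof.* Put $R_N=b^{-N}R(b^N\,\cdot)$ and $e_N=\limsup_{x\to\infty}|R_N(x)-P^{(N)}(x)|$. By Lemma 8, $R_N-P^{(N)}=O(b^{-N})$ uniformly. The asymptotic form of (5) says that $T_NR_{N+1}-R_N\to0$ at $+\infty$. Since the tilts form a tight family, (13) gives $e_N\le e_{N+1}$. Hence $e_0=0$, that is, $R-TP\to0$ at $+\infty$. Likewise $R-T'P\to0$. The first claim follows by continuity.

If $P$ is differentiable at $x_0>0$, then $P_{L^Nx_0}\to\ell_{\dot P(x_0)}$. As $P$ is not linear and $\Omega$ is closed, the second claim follows.

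Finally, $T\ell_\nu=\ell_\nu-(b-1)^{-1}\log(M(b\nu)/C)$. So $\ell_\nu\in\Omega$ implies
$$\frac{\log(M(b\nu)/C)}{b-1}=\frac{\log(M'(b'\nu)/C')}{b'-1}.$$
Both sides are analytic for $\nu<(1+1/b')\lambda$, and only the right-hand side tends to infinity at that endpoint. Hence there are finitely many solutions in $[0,\mu]$. ∎

**Lemma 10.** *Assume (H).*

*(a) Let $p_i=\ell_{\nu_i}+\varepsilon_ig_i\in\Omega$, where $\nu_i\to\mu$, $0<\varepsilon_i\to0$ and $|g_i(y)|\le A(1+|y|^{3/2})$. Suppose that $g_i(y_i)\to g(y)$ whenever $y_i\to y$ and $y$ lies outside a fixed countable set. Then $g$ is almost everywhere equal to an affine function.*

*(b) If $p\in\Omega$ and $p(y)-\mu y=O(|y|^{1/2})$ as $|y|\to\infty$, then $p=\ell_\mu$.*

*Proof.* (a) Put $q_i=p_i(\cdot+z)-\nu_iz$. Then $p_i,q_i\to\ell_\mu$ and $Tq_i-Tp_i=T'q_i-T'p_i$. Divide by $\varepsilon_i$, and apply (14) and its primed version. The bounded second moments give uniform integrability. In the limit we find that
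$$h(x)=\mathbb Eg(x-S)-\mathbb Eg(x-S')$$
satisfies $h(x+z)=h(x)$ whenever $x$ and $x+z$ avoid a certain countable set. So $h$ is almost everywhere constant.

Consequently the Fourier transform of the tempered distribution $g$ is supported in the union of $\{0\}$ and the zero set of $\xi\mapsto\mathbb Ee^{-\mathrm i\xi S}-\mathbb Ee^{-\mathrm i\xi S'}$. By (15) this function is real-analytic and not identically zero. So the support misses a fixed punctured neighbourhood of $0$.

The same argument applies to $g(L^{-N}\,\cdot)$ for every $N$, by the invariance of $\Omega$. Hence the support is contained in $\{0\}$, and $g$ is a polynomial. By the growth bound, its degree is at most one.

(b) The function $\delta=\ell_\mu-p$ is non-decreasing and $\delta(0)=0$. Suppose that $m(r)=\delta(r)-\delta(-r)$ is not identically zero. Then $m(r)r^{-3/4}$ is eventually positive and tends to $0$. So there are powers $r_i\to\infty$ of $L$ with $m(L^Nr_i)\le L^{3N/4}m(r_i)$ for all $N\ge0$.

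The monotone functions $g_i=-\delta(r_i\,\cdot)/m(r_i)$ are uniformly $O(1+|y|^{3/4})$, and
$$\ell_\mu+\frac{m(r_i)}{r_i}\,g_i=r_i^{-1}p(r_i\,\cdot)\in\Omega .$$
A Helly limit $g$ of the $g_i$ is monotone, grows sublinearly and satisfies $g(-1)-g(1)=1$. This contradicts (a). ∎

We now use the seminorm
$$\|g\|=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^{1/2}\max(1,|x|,|y|)}.$$
It induces the topology of $\{p\in\mathcal P:p(0)=0\}$, and $\|\ell_\nu\|=\sqrt2\,|\nu|$.

**Lemma 11.** *Under (H), there is $\varepsilon_1>0$ such that every $p\in\Omega$ with $\|p-\ell_\mu\|\le\varepsilon_1$ is differentiable at $0$ with derivative $\mu$.*

*Proof.* We first show that for some $\varepsilon_0>0$ the following holds. If $p\in\Omega$, $|\nu-\mu|\le\varepsilon_0$ and $\varepsilon=\|p-\ell_\nu\|\le\varepsilon_0$, then
$$\|Lp(\cdot/L)-\ell_{\tilde\nu}\|\le\varepsilon/2\quad\text{for some }\tilde\nu\text{ with }|\tilde\nu-\nu|\le\varepsilon.\tag{16}$$

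Otherwise there are counterexamples $p_i=\ell_{\nu_i}+\varepsilon_ig_i$ with $\nu_i\to\mu$, $\varepsilon_i\to0$ and $\|g_i\|=1$. By the Arzelà–Ascoli theorem and Lemma 10(a), we may assume that $g_i\to\ell_\theta$ locally uniformly, with $\|\ell_\theta\|\le1$. Put $f_i=g_i-\ell_\theta$, and let $[f_i]$ be its Hölder seminorm of exponent $1/2$ on $[-1,1]$. Treating separately the pairs of points that lie in $[-L,L]$ and the remaining pairs, we get
$$\|Lf_i(\cdot/L)\|\le\max\{L^{1/2}[f_i],\ 2L^{-1/2}\}.$$
Since $L\ge36$, it is enough to prove that $[f_i]\to0$. Then (16) holds for large $i$ with $\tilde\nu=\nu_i+\varepsilon_i\theta$, a contradiction.

If $[f_i]\not\to0$, then along a subsequence there are $x_i,y_i\in[-1,1]$ such that $|x_i-y_i|\to0$ and $|g_i(x_i)-g_i(y_i)|/|x_i-y_i|^{1/2}$ stays bounded away from $0$. Choose $r_i\in L^{\mathbb Z}$ with $|x_i-y_i|\le r_i<L|x_i-y_i|$, and put
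$$\tilde g_i(y)=r_i^{-1/2}\big(g_i(x_i+r_iy)-g_i(x_i)\big),\qquad\tilde\varepsilon_i=\varepsilon_ir_i^{-1/2}.$$
Then $\ell_{\nu_i}+\tilde\varepsilon_i\tilde g_i\in\Omega$ and $|\tilde g_i(y)|\le|y|^{1/2}(1+r_i|y|)$. The $\tilde g_i$ are locally equicontinuous. So a subsequence converges locally uniformly to a function $\tilde g\not\equiv0$ with $|\tilde g(y)|\le|y|^{1/2}$.

The numbers $\tilde\varepsilon_i$ are bounded, because the elements of $\Omega$ are $\mu$-Lipschitz. We may assume that they converge to some $\tilde\varepsilon$. If $\tilde\varepsilon=0$, Lemma 10(a) makes $\tilde g$ affine, hence zero. If $\tilde\varepsilon>0$, then $\ell_\mu+\tilde\varepsilon\tilde g\in\Omega$, and Lemma 10(b) makes $\tilde g$ zero. This contradiction proves (16).

By Lemma 9, we can choose $\varepsilon_1\le\varepsilon_0/2$ so that $\Omega$ contains no $\ell_\nu$ with $0<|\nu-\mu|\le2\varepsilon_1$. Let $\|p-\ell_\mu\|\le\varepsilon_1$. Iterating (16) shows that $L^Np(L^{-N}\,\cdot)\to\ell_\nu$ for some $\nu$ with $|\nu-\mu|\le2\varepsilon_1$. Then $\ell_\nu\in\Omega$, so $\nu=\mu$, and $p$ has derivative $\mu$ at $0$. ∎

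**Lemma 12.** *If $k'\ge2$, then $R(x)/x\to\lambda\in(0,\infty]$ as $x\to\infty$.*

*Proof.* By Lemma 7 it suffices to show that (H) is impossible. Assume (H), and take $\varepsilon_1$ as in the proof of Lemma 11.

The function $x\mapsto\|P_x-\ell_\mu\|$ is continuous. It exceeds $\varepsilon_1$ at arbitrarily large points, because $\Omega$ contains a second linear function. It is smaller than $\varepsilon_1$ on arbitrarily long intervals, because $\ell_\mu\in\Omega$. Hence there are $z_i\to\infty$ at which it equals $\varepsilon_1$, and such that it is at most $\varepsilon_1$ on $[z_i,z_i+i]$.

Let $p\in\Omega$ be a limit point of $P_{z_i}$. Then $p\ne\ell_\mu$. By Lemma 11, applied to the translates of $p$, the derivative of $p$ equals $\mu$ on $[0,\infty)$. Thus $g=p-\ell_\mu$ is non-increasing and vanishes on $[0,\infty)$. Also $0\le g(y)\le\mu|y|$, and $g\ge\eta$ on $(-\infty,-y_0]$ for some $\eta,y_0>0$.

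By Lemma 9, the difference $\Delta=Tp-T\ell_\mu$ also equals $T'p-T'\ell_\mu$. We estimate it in both forms. Fix $\theta\in(\gamma',\gamma)$. By (14) and (15),
$$\Delta(x)\le\mu\,\mathbb E(S-x)_+=O(e^{-\theta x})\qquad(x\to\infty).$$

The operators $T'_N$ are monotone, and their values at $x$ depend only on values to the left of $x$. So, for the primed identity, $p^{(1)}-\ell_\mu^{(1)}$ is non-negative everywhere and is at least $\eta$ on $(-\infty,-y_0]$. By (13) with $N=0$,
$$b'\Delta(x)\ge1-e^{-b'\Delta(x)}\ge(1-e^{-b'\eta})\,\mathbb P(W_0'\ge x+y_0).$$
Together the two estimates give $\mathbb Ee^{\gamma'W_0'}<\infty$, which contradicts (15). ∎

### 2.3 Proof of the main statement

*Proof of Theorem 1.* If $k'=1$, the second identity reads $R(n'x)=n'R(x)$, with $n'\ge2$. By Lemma 5,
$$\frac{R(\tau x)}{R(x)}=\lim_{N\to\infty}\frac{R(\tau x/(n')^N)}{R(x/(n')^N)}=\tau,$$
so $F$ is exponential.

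Let $k'\ge2$, and suppose that $F$ is not exponential. By Lemma 12, one of the functions $v=\pm v_1$ satisfies
$$V:=\sup_{(0,\infty)}v>\lim_{x\to\infty}v(x).$$
If $\lambda=\infty$, we take $v=-v_1$, which may take the value $-\infty$. In every case $v$ is bounded above on compact subsets of $(0,\infty)$.

We claim that $\sup_Jv<V$ for every compact $J\subset(0,\infty)$. Otherwise there are an exponential distribution function $H$ and a point $x>0$ such that either $F\le H$ and $F(x)=H(x)$, or $F\ge H$ and $F(x-)=H(x)$. Let $w$ be the density of $W'$ when the parent distribution is $H$. It is positive on $(0,\infty)$, since $k'\ge2$. In the first case,
$$B_{k',n'}(H(x))=\Sigma'F(x)\le\int_0^xF(b'(x-y))\,w(y)\,dy\le\Sigma'H(x)=B_{k',n'}(H(x)).$$
In the second case the reverse inequalities hold, with $\Sigma'F(x-)$ in place of $\Sigma'F(x)$. In both cases $F=H$ on $[0,b'x)$. Since $b'\ge2$, repeating the argument gives $F=H$, a contradiction.

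The claim is proved, and it implies that $V=\limsup_{x\downarrow0}v(x)$. We distinguish two cases.

*Case 1: $d'(0)>0$.* Apply Lemma 6 with $s=0$ and $\sigma=-1$. The function $u=v+A\log x$ tends to $-\infty$ at the origin. So for a fixed small $x_0$ and all small $A>0$, its supremum over $(0,\beta'x_0]$ equals its supremum over $J=[x_0,\beta'x_0]$. Letting $A\downarrow0$ gives $V\le\sup_Jv$, a contradiction.

*Case 2: $d'(0)\le0$.* By (7), $d(0)<0$. Since $b'\ge2$, we have $d'(s)\to\infty$ as $s\to\infty$. So $d'$ has a largest zero $s_0\ge0$, and $d(s_0)<0$ by (7). Choose $s_0<s_1<s_2$ with
$$d'(s_1)>0,\qquad d(s_2)<0 .$$

First take $s\in(0,1/2)$ with $d(s)<0$. Apply Lemma 6 to $\pm v_2$, with $\sigma=1$ and $A=\eta x_0^{-s}/2$. For small $x_0$ its hypotheses hold, and $|v_2(x)|\le\eta/(2s)\le Ax^s/s$ on $[x_0,\beta'x_0]$. Since $v_2\to0$ at the origin, the lemma gives $|v_2(x)|\le Ax^s/s$ on $(0,x_0]$.

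Thus $\sum_Nv_2(2^{-N})$ converges. Together with Lemma 5, this shows that $F(x)/x$ has a finite positive limit at $0$. Hence $V<\infty$ and $v(x)\to V$ as $x\downarrow0$.

The same application of Lemma 6, now to $-v$ with $s=s_2$, gives
$$V-v(x)=O(x^{s_2})\qquad(x\downarrow0).$$

Finally, apply Lemma 6 to $v$ with $s=s_1$ and $\sigma=-1$. Since $\sup_{[x_0,\beta'x_0]}v<V$, we can take $A>0$ so small that $v(x)+Ax^{s_1}/s_1\le V$ on $[x_0,\beta'x_0]$. The lemma extends this inequality to $(0,x_0]$, so
$$V-v(x)\ge Ax^{s_1}/s_1\qquad(0<x\le x_0).$$
As $s_1<s_2$, the last two displays contradict each other. ∎

*Proof of Corollary 1.* Parts 2–4 are special cases of (3). For part 1, suppose that $I(j,k,n)$ and $I(j_1,k,n)$ hold with $j<j_1$. Take Laplace transforms and cancel the $j$ common factors. This gives $I(j_1-j,k-j,n)$, which together with $I(j,k,n)$ satisfies (3). ∎

**Remark 1.** If $k<n$, the single identity $I(j,k,n)$ has non-exponential solutions. To see this, put $P(x)=x(1+\varepsilon\sin^2(\pi\log_bx))$ for $x>0$ and $P(x)=0$ for $x\le0$. Take $\varepsilon>0$ so small that $P$ is non-decreasing, with Lipschitz constant $\mu<1+1/b$. Let $M_1$ be the function $M$ for the parent distribution $\mathcal E(1)$, and put $K=\max(\log C,\log M_1(b\mu))$.

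Consider the distribution functions with $x\le R(x)\le\mu x$ and $|R(x)-P(x)|\le K$ for $x\ge0$. Define $\Theta F$ by $B_{k,n}(\Theta F)=\Sigma F$. The map $\Theta$ is monotone and weakly continuous, and it fixes exponential distributions. For $F$ in the class, the bounds behind (5) give
$$C^{-1}e^{-K-bP(x)}\le(1-\Theta F(x))^b\le M_1(b\mu)\,e^{K-bP(x)}.$$
Since $b\ge2$, the class is invariant under $\Theta$. The iterates of its least element, $R(x)=\max(x,P(x)-K)$, increase and converge weakly to a fixed point. This fixed point is not exponential, because $R-P$ is bounded.

For $k=1$, the choice $R=P$ with $b=2$ satisfies both $I(1,1,2)$ and $I(1,1,4)$. So the assumption $k\ge2$ in Theorem 1 cannot be dropped.

## 3 Conclusion and outlook

Identities such as (2) are commonly turned into goodness-of-fit tests by comparing the V-empirical distribution functions of their two sides (see Nikitin, 2017). By Remark 1, when $k<n$ there are fixed alternatives under which the Kolmogorov distance between these two functions tends to zero.

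Theorem 1 suggests adding the Kolmogorov distances for two identities that satisfy (3), with $k\ge2$. The resulting statistic is scale-free. Distribution functions of order statistics and of convolutions are Lipschitz functions of $F$ in the uniform norm. Therefore, for a sample of size $N$, the statistic is $O_P(N^{-1/2})$ under exponentiality, and it converges almost surely to the sum of the two population distances under any alternative. By Theorem 1 this sum is positive for every non-exponential $F$ on $[0,\infty)$ with $F(0)<1$, so the test is consistent against all such alternatives. A simple choice is
$$X_{(1;3)}+\tfrac12X_{01}\overset d=X_{(2;3)},\qquad \tfrac13X_{01}+\tfrac12X_{02}\overset d=X_{(2;3)},$$
which is covered by part 1 of Corollary 1. The efficiency of such tests remains to be studied.

We have not determined all pairs of identities that characterize the exponential distribution. For example, we do not treat a common $n$ with strictly nested ranks $k-j<k'-j'<k'<k$. Lemma 12 uses only $k,k'\ge2$ and $b<b'$, so the remaining difficulty for such pairs lies at the origin, where the comparison (7) is no longer guaranteed.
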